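# Learning Noisy Linear Classifiers with Adversarially Missing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of a labeler who can erase labels but cannot change them. Examples come from an arbitrary distribution on $\mathbb R^d$, and labels come from a linear classifier with noise rate at most $\eta$. The labeler inspects the training set and erases a fraction $\alpha$ of the labels. Without assuming a margin, we give an algorithm that reaches error $\eta+\alpha+\epsilon$, the best possible for a deterministic classifier, in quasi-polynomial time. In polynomial time it reaches error $\eta+(d/\epsilon)^c\alpha+\epsilon$, for any constant $c>0$. The algorithm relies on the unlabeled examples, and we prove that without them the problem is as hard as agnostic learning. For the pessimistic loss of Syed and Taskar, which our algorithm also controls, we prove statistical query lower bounds that are quasi-polynomial when the unlabeled examples are visible and $2^{\Omega(\sqrt d)}$ when they are hidden.

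## 1 Introduction

An annotator who skips examples seems less dangerous than one who mislabels them. Syed and Taskar [1] built a theory of semi-supervised learning on this distinction. Their labeler may withhold label information adversarially, but everything it reveals is true. They contrast this with malicious label noise, under which efficient learning of linear classifiers is known only for restricted distributions.

For perfectly separable data the distinction is clear, since a linear program fits whichever labels remain. Real data contain exceptions, however, and the "unhelpful" labeler in the experiments of [1] labels precisely the exceptions. By choosing which noisy labels to show, such a labeler can give the labeled set an adversarial pattern of errors without changing a single label. The only trace of this selection lies in the examples left unlabeled.

*We ask whether, once the labels are noisy, erasing is still computationally more benign than lying.* We show that it is, and that the advantage comes from the unlabeled examples. A learner that discards them must solve agnostic learning. A learner that keeps them can reach the optimal error in quasi-polynomial time, under every data distribution.

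**Related Work:** The bounds of [1] cover the 0-1 loss, but their GAME algorithm needs a convex loss. Minimizing the usual convex losses can fail under random noise even when no label is missing [2]. With no erasures, error $\eta+\epsilon$ is attainable in polynomial time for uniform noise [3] and for bounded noise [4, 5, 6].

The generic way to handle erasures is to treat them as adversarial noise. For such noise, the polynomial-time method of Kearns and Li [7] loses a factor nearly linear in $d$. A constant factor is impossible in polynomial time under average-case assumptions [8, 9], and we know of no algorithm that achieves one in time $2^{d^{o(1)}}$. The closest models to ours are the "partial learning" problems of [10, 11], where some labels are hidden and others are wrong, but those algorithms assume Gaussian or log-concave examples. Sample sizes for learning from independently erased samples are studied in [12].

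We borrow several ideas. Minimizing a leaky convex loss, thresholding the solution and building a decision list is the method of Diakonikolas, Gouleakis and Tzamos [4]. Replacing a margin by the Forster transform is from [5, 6]. Our analysis uses Newman's rational approximation [13], which Klivans and Servedio [14] applied to learning with a margin. Polynomial reweighting was used against Tsybakov noise, under distributional assumptions, in [15]. Alman, Patel and Servedio [16] find regions on which an unknown halfspace is nearly constant in time $2^{\tilde O(\sqrt d)}$. Our statistical query bounds use the hidden-direction method [17] and moment matching by duality [18]. The new algorithmic ingredient is a convex program in two polynomials, in which unlabeled examples pay for nearby contradictory labels.

## 2 Learning Framework

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{-1,+1\}$, where $d\ge2$. A *linear classifier* is a function $h^*(x)=\operatorname{sign}(\theta^*\cdot x)$ such that $\theta^*\cdot x\neq0$ almost surely. The error of a classifier $h$ is $\operatorname{err}_{\mathcal D}(h)=\Pr[h(x)\ne y]$. The learner outputs a deterministic classifier, which need not be linear.

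**Assumption 1** (Bounded Noise). *For a known $\eta<1/2$, some linear classifier $h^*$ satisfies $\Pr[y\neq h^*(x)\mid x]\le\eta$ for all $x$.*

We call the noise *uniform* if equality always holds. Our upper bounds allow bounded noise, and our lower bounds use only uniform noise.

After $(x_1,y_1),\dots,(x_m,y_m)$ are drawn i.i.d. from $\mathcal D$, a labeler chooses $z_i\in\{y_i,0\}$ for each $i$, where $0$ means that the label is erased. The labeler may know $\mathcal D$, $h^*$ and the whole training set. The learner receives the pairs $(x_i,z_i)$. We write $\alpha$ for the fraction of labels erased. A learner is *blind* if it receives a blank in place of $x_i$ whenever $z_i=0$.

In the notation of [1], the labeler supplies the regularization function $R$ that is zero on soft labelings $\mathbf q$ agreeing with the revealed labels, and infinite elsewhere. For the 0-1 loss, the quantity appearing in their upper and lower bounds is

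$$\hat U(h)=\max_{\mathbf q}\Big(E_{\hat{\mathbf x},\mathbf q}\big[\mathbf 1\{h(x)\ne y\}\big]-R(\mathbf q)\Big)=\frac1m\,\big|\{i:h(x_i)\ne z_i\}\big|.$$

We call this the *pessimistic loss*, since it counts every erased label as a mistake. It bounds the training error, and the learner can compute it.

A labeler is *memoryless* if the triples $(x_i,y_i,z_i)$ are i.i.d. For such a labeler we let $\alpha=\Pr[z=0]$ and $U(h)=\Pr[h(x)\ne z]$. Note that $\operatorname{err}_{\mathcal D}(h)\le U(h)$ and $U(h^*)\le\eta+\alpha$.

### 2.1 Examples of Labelers

A labeler who erases uniformly at random leaves a labeled set that still satisfies Assumption 1, so existing algorithms apply.

A *balancing* labeler shows what no algorithm can avoid. Let $\alpha\le1-2\eta$, let the noise be uniform, and let the examples be two linearly independent points, of which $x_0$ has probability $\alpha/(1-2\eta)$. At $x_0$, the labeler erases each label equal to $h^*(x_0)$ with probability $(1-2\eta)/(1-\eta)$. Both labels are then revealed there with probability $\eta$, so the learner's input does not depend on $h^*(x_0)$. For one of the two values of $h^*(x_0)$, the error is at least $\eta+\alpha$ with probability at least $1/2$.

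An *unhelpful* labeler reveals every label that disagrees with $h^*$, and only some of the others. In parts of the space, most revealed labels may then disagree with $h^*$. This is the labeler behind Theorem 2 below.

## 3 Upper and Lower Bounds

We begin with the guarantee for the algorithm of Section 4. It has an integer parameter $n\ge1$, which trades time for accuracy through

$$s=\frac{\ln(4d^2)}{n}+\frac{\ln(1/\epsilon)}{n^2},\qquad K=\coth\frac1{e^s-1}.\tag{1}$$

We always have $1\le K\le e^s$, and $K\le1+4e^{-1/s}$ when $s\le1$. Running time counts arithmetic operations. All proofs are in the supplement.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds, $\epsilon,\delta\in(0,1/2)$, and $m\ge(d^n/\epsilon)^C\ln(1/\delta)$. Then for every labeler, with probability at least $1-\delta$, Algorithm 1 runs in time polynomial in $m$ and returns a classifier $h$ with*

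$$\max\{\operatorname{err}_{\mathcal D}(h),\ \hat U(h)\}\le\eta+K\alpha+\epsilon.$$

*If the labeler is memoryless, the same bound holds for $U(h)$.*

Three choices of $n$ are of particular interest.

**Corollary 1.** *For every constant $c>0$ and constant confidence, the bound in Theorem 1 can be made*

1. *$\eta+(d/\epsilon)^c\alpha+\epsilon$, in time $\operatorname{poly}(d/\epsilon)$;*
2. *$\eta+(1+c)\alpha+\epsilon$, in time $d^{O(\log d)}\operatorname{poly}(1/\epsilon)$;*
3. *$\eta+\alpha+\epsilon$, in time $d^{O(\log d\,\log(1/\epsilon))}$.*

The balancing labeler shows that the third error bound is optimal. Given unlimited time, a blind learner could also attain it, by finding the linear classifier that contradicts the fewest revealed labels. The next theorem explains why the unlabeled examples matter when time is limited: a blind learner with these guarantees could handle arbitrary labels.

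**Theorem 2.** *Fix $\eta\in(0,1/2)$ and let $K\ge1$. Suppose a blind learner runs in time $T$ and, for every distribution with uniform noise $\eta$ and every memoryless labeler, guarantees with probability $2/3$ that*

$$\text{(a)}\ \ U(h)\le\eta+K\alpha+\epsilon,\qquad\text{or}\qquad\text{(b)}\ \ \operatorname{err}_{\mathcal D}(h)\le\eta+K\alpha+\epsilon.$$

*Then there is an algorithm running in time $\operatorname{poly}(T,1/\epsilon)$ that, given examples from any distribution on which a linear classifier has error $\mathrm{opt}$, achieves with probability $2/3$ an error of at most*

$$\text{(a)}\ \ \Big(1+\frac{K-1}\eta\Big)\mathrm{opt}+O(\epsilon),\qquad\text{or}\qquad\text{(b)}\ \ \Big(1+\frac K\eta\Big)\mathrm{opt}+O(\epsilon),$$

*respectively. The hidden constant depends only on $\eta$.*

Diakonikolas, Kane and Ren [19, Theorem 1.3] show that, under the subexponential Learning with Errors (LWE) assumption, reaching error $\mathrm{opt}+O(1/d)$ for halfspaces takes time $2^{\Omega(d^{0.99})}$. By part (a), a blind learner therefore needs time $2^{\Omega(d^{0.99})}$ to guarantee $U(h)\le\eta+\alpha+1/d$. Algorithm 1 gives this guarantee in time $d^{O(\log^2d)}$.

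Our last theorem needs no hardness assumption, and holds for arbitrarily small constants $\eta$ and $\alpha$. A *statistical query* learner [20] submits functions $\phi(x,z)\in[-1,1]$ and receives their expectations up to an adversarial error of at most $\tau$, called the tolerance. It is blind if $\phi(x,0)$ never depends on $x$.

**Theorem 3.** *Let $\eta,\alpha\in(0,1/4]$, let $2\le r\le N$ be integers, and let $d=N^2+1$. Suppose a statistical query learner makes $M$ queries of tolerance $\tau\le\epsilon$. Suppose it achieves $U(h)\le\eta+\alpha+\epsilon$ with probability at least $1/2$, for every distribution with uniform noise $\eta$ and every memoryless labeler with erasure rate $\alpha$. Then*

$$\frac{M+1}{\tau^2}\ge\frac1{18}\Big(\frac Nr\Big)^{r/2}$$

*in each of the following cases:*

*(a) $3\epsilon\le\alpha\eta\,(8r)^{-r-2}$;*

*(b) the learner is blind and $3\epsilon\le\alpha\eta/(12\sqrt r)$.*

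For $\epsilon=1/d$ and large $d$, we may take $r=\Theta(\log d/\log\log d)$ in (a) and $r=\lfloor N/2\rfloor$ in (b). The cost of reaching pessimistic loss $\eta+\alpha+1/d$ is thus as follows.

| Setting | Cost |
|---|---|
| $\eta=0$ or $\alpha=0$ | Polynomial time [6] |
| Both positive, unlabeled examples visible | Time $d^{O(\log^2 d)}$; statistical query cost $d^{\Omega(\log d/\log\log d)}$ |
| Both positive, unlabeled examples hidden | Statistical query cost $2^{\Omega(\sqrt d)}$ |

These separations concern the pessimistic loss. For the error itself, our evidence against blind learners is the reduction in Theorem 2(b).

## 4 Algorithm

The algorithm repeatedly finds a region on which a constant prediction is acceptable, and removes the examples in that region. Let $\lambda=\eta+\epsilon/2$, and define the *cost* of predicting $y$ on example $i$ by

$$c_i(y)=\begin{cases}\mathbf 1\{z_i=-y\}-\lambda&\text{if }z_i\neq0,\\-\lambda K&\text{if }z_i=0.\end{cases}$$

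A prediction is acceptable on a region if its total cost there is negative. It may therefore contradict many revealed labels, provided that the region also contains many erased ones.

Each round starts by rescaling the remaining examples. We use the following result of [6], in the form given in [16, Theorem 8].

**Fact 1** (Forster Transform). *Given nonzero points $(x_i)_{i\in J}$ in $\mathbb R^d$, a randomized strongly polynomial algorithm finds, with high probability, a subspace $V$ and an invertible linear map $A:V\to V$ with the following properties. The set $I=\{i\in J:x_i\in V\}$ has $|I|\ge|J|/d$, and*

$$\frac1{|I|}\sum_{i\in I}\frac{(w\cdot Ax_i)^2}{\|Ax_i\|_2^2}\ge\frac{\|w\|_2^2}{2d}\qquad\text{for all }w\in V.$$

These properties can be checked, so we repeat the procedure until it succeeds. For nonzero $x\in V$, put $u(x)=Ax/\|Ax\|_\infty$, and write $u_i=u(x_i)$.

Let $p=4n+1$. Let $\mathcal P$ be the set of polynomials in $u$ of degree at most $p$ whose coefficient vector has $\ell_1$ norm at most one. Such polynomials are bounded by one on $[-1,1]^d$. For $P,Q\in\mathcal P$, define

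$$F(P,Q)=\frac1{|I|}\Bigg[\sum_{i\in I:\,z_i\ne0}\Big(\big(\tfrac12-\lambda\big)\max\{|P(u_i)|,Q(u_i)\}-\tfrac12z_iP(u_i)\Big)-\lambda K\sum_{i\in I:\,z_i=0}Q(u_i)\Bigg].\tag2$$

The regions will be level sets of the two functions

$$W_y=\tfrac12\big(\max\{|P|,Q\}+yP\big),\qquad y\in\{-1,+1\},$$

which take values in $[0,1]$.

---
**Algorithm 1** PEEL: Polynomial Elimination with Erased Labels

---
1. **Given:** The pairs $(x_i,z_i)$ and constants $\eta,\epsilon,n$. Let $\Delta=\epsilon(2d^2)^{-p}/8$ and $J=\{1,\dots,m\}$.
2. If $\lambda\ge1/2$, return the constant classifier that contradicts the fewest revealed labels.
3. **While** $|J|>\epsilon m/4$:
   - Compute $V$, $A$ and $I$ by Fact 1.
   - Find $P,Q\in\mathcal P$ that minimize $F$ to within $\Delta$.
   - Find $y\in\{-1,+1\}$ and $\ell\in[0,1]$ that minimize $\sum_{i\in I:\,W_y(u_i)>\ell}c_i(y)$.
   - Append the rule "if $x\in V\setminus\{0\}$ and $W_y(u(x))>\ell$, predict $y$". Remove from $J$ the examples that it covers.
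4. **Return:** The classifier that follows the first applicable rule, and predicts $+1$ if none applies.

---

When $\lambda<1/2$, the objective (2) is convex in the coefficients of $P$ and $Q$. Projected subgradient descent minimizes it to within $\Delta$ in $\operatorname{poly}(d^p,K,1/\Delta)$ steps. The level $\ell$ is found by sorting.

The role of $Q$ is to preserve convexity. We would like every erased example to contribute $-\lambda|P|$, as it would if its label were revealed and agreed with $P$. That term is concave, so (2) uses the linear term $-\lambda KQ$ in its place. The replacement works wherever $Q\le|P|\le KQ$, that is, wherever $Q/P$ approximates the sign of $P$. Rational functions of logarithmic degree can do this outside a polynomially small margin, which is the source of the quasi-polynomial running time.

## 5 Future Work

We do not know whether error $\eta+O(\alpha)+\epsilon$ is attainable in polynomial time. Theorem 3 does not exclude this, since it concerns the pessimistic loss with coefficient exactly one on $\alpha$. For that loss, the exponents in our upper and lower bounds differ by a factor of roughly $\log d$. Our algorithm also outputs a decision list, and it would be useful to obtain a single linear classifier with the same guarantee.

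# Supplement

## A Proof of Theorem 1

Throughout this section, let

$$\sigma=\frac1{2d^2},\qquad\gamma=e^{-ns}=\frac{\epsilon^{1/n}}{4d^2},\qquad\rho=\frac{\epsilon\Delta}{4d},\qquad T=\lceil K/\rho\rceil.$$

Recall that $\Delta=\epsilon\sigma^p/8$.

We first verify the bounds stated after (1). Since $\coth a=1+2/(e^{2a}-1)\le1+1/a$, we have $K\le e^s\le4d^2/\epsilon$. If $s\le1$, then $e^s-1\le2s$, so $K-1\le2/(e^{1/s}-1)\le4e^{-1/s}$. In particular, $K$, $1/\Delta$, $1/\rho$ and $T$ are all at most $(d^n/\epsilon)^{O(1)}$.

### A.1 Two polynomials

The first lemma is a version of Newman's construction [13].

**Lemma 1.** *There are an odd polynomial $P^*$ and an even polynomial $Q^*$ in one variable, of degree at most $p$ and with nonnegative coefficients, such that*

1. *$P^*(1)=1$, and $0\le Q^*(t)\le|P^*(t)|$ for all $t$;*
2. *$|P^*(t)|\le KQ^*(t)+P^*(\gamma)$ for $|t|\le1$;*
3. *$P^*(\sigma)\ge\sigma^p$ and $P^*(\gamma)\le(\epsilon/8)P^*(\sigma)$.*

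*Proof.* Let $G(t)=\prod_{j=1}^n(t+e^{-js})^2$, and set

$$P^*(t)=c\,t^{2n+1}\big(G(t)+G(-t)\big),\qquad Q^*(t)=c\,t^{2n+1}\big(G(t)-G(-t)\big),$$

where $c>0$ is chosen so that $P^*(1)=1$. The claims about parity, degree and coefficients are immediate. For $t\ge0$ we have $0\le G(-t)\le G(t)$, which gives part 1.

For part 2, we may assume $t\ge0$ by parity. If $t\le\gamma$, then $P^*(t)\le P^*(\gamma)$. Otherwise write $t=e^{-ks}$ with real $k\in[0,n]$. Then $Q^*(t)/P^*(t)=\tanh\Lambda$, where

$$\Lambda=\frac12\ln\frac{G(t)}{G(-t)}=\sum_{j=1}^n\ln\frac{1+e^{-s|j-k|}}{1-e^{-s|j-k|}}\ge2\sum_{j=1}^ne^{-s|j-k|},$$

and $\Lambda=\infty$ is allowed. The $i$th closest of the integers $1,\dots,n$ to $k$ is at distance at most $i$. Hence

$$\Lambda\ge2\sum_{i=1}^ne^{-is}=\frac{2(1-\gamma)}{e^s-1}\ge\frac1{e^s-1},$$

so $P^*(t)\le KQ^*(t)$.

Finally, $P^*$ is a convex combination of powers $t^j$ with $2n+1\le j\le p$. Thus $P^*(\sigma)\ge\sigma^p$, and

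$$P^*(\gamma)/P^*(\sigma)\le(\gamma/\sigma)^{2n+1}=(\epsilon^{1/n}/2)^{2n+1}\le\epsilon/8.\qquad\blacksquare$$

### A.2 Uniform convergence

Call a set a *region* if it has the form $\{x\in V\setminus\{0\}:W_y(u(x))>\ell\}$ for some $V,A,P,Q,y,\ell$. Let $\mathcal B$ consist of the sets obtained by removing at most $T$ regions from a region. Let $\mathcal H$ consist of the decision lists of at most $T$ regions, with either default label. Put $e_i=\mathbf 1\{y_i\ne h^*(x_i)\}$.

**Lemma 2.** *If $C$ is large enough, then with probability at least $1-\delta/2$,*

$$\sum_{i:\,x_i\in B}(e_i-\eta)\le\rho m\qquad\text{for all }B\in\mathcal B,\tag3$$

*and $\operatorname{err}_{\mathcal D}(h)\le\hat U(h)+\epsilon/8$ for all $h\in\mathcal H$. For a memoryless labeler we may also require that $U(h)\le\hat U(h)+\epsilon/8$ for all $h\in\mathcal H$, and that the fraction erased is at most $\Pr[z=0]+\epsilon/(8K)$.*

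*Proof.* Goldberg and Jerrum [21] show that a class with $k$ real parameters, defined by a Boolean formula in $a$ polynomial inequalities of degree at most $b$, has VC dimension $O(k\log(2ab))$.

A region has $O((d+1)^p)$ real parameters, if we describe $V$ as the kernel of a matrix. Split into $2d$ cases according to the signed coordinate of $Ax$ that attains $\|Ax\|_\infty$, and clear denominators. Membership is then a formula in $O(d^2)$ polynomial inequalities of degree $O(p)$. So regions have VC dimension $v=d^{O(n)}$.

Multiplying growth functions shows that $\mathcal B$ and $\mathcal H$ have VC dimension $O(vT\log T)$. The same holds for the four families of events

$$\{x\in B\},\qquad\{x\in B,\ y\ne h^*(x)\},\qquad\{h(x)\neq y\},\qquad\{h(x)\ne z\},$$

the last of which is needed only for memoryless labelers. By the VC theorem, with probability $1-\delta/4$ all their empirical frequencies are within $\rho/2\le\epsilon/8$ of their probabilities.

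Assumption 1 gives $\Pr[x\in B,\ y\ne h^*(x)]\le\eta\Pr[x\in B]$, and (3) follows. The claims about $h$ follow because its training error is at most $\hat U(h)$. The claim about the fraction erased is Hoeffding's inequality. ∎

The event (3) does not involve the erasures, so it protects against every labeler. From now on we assume the conclusions of Lemma 2.

### A.3 One round

In this subsection $\lambda<1/2$. Consider a round that begins with at most $T$ rules already chosen. Since $|I|\ge\epsilon m/(4d)$, we have

$$\Delta|I|\ge\rho m.\tag4$$

**Lemma 3.** *The minimum of $F$ over $\mathcal P\times\mathcal P$ is at most $-2\Delta$.*

*Proof.* The map $A$ is invertible on $V$, and $\theta^*\cdot x_i\ne0$ for all $i$. So there is $w\in V$ with $\|w\|_1=1$ such that $w\cdot Ax$ is a fixed positive multiple of $\theta^*\cdot x$ on $V$.

Put $t_i=w\cdot u_i$. Then $|t_i|\le1$ and $\operatorname{sign}(t_i)=h^*(x_i)$. By Fact 1 and the inequality $\|Ax_i\|_\infty\le\|Ax_i\|_2$,

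$$\frac1{|I|}\sum_{i\in I}|t_i|\ge\frac1{|I|}\sum_{i\in I}t_i^2\ge\frac{\|w\|_2^2}{2d}\ge\sigma.\tag5$$

Take $P(u)=P^*(w\cdot u)$ and $Q(u)=Q^*(w\cdot u)$. Their coefficient norms are at most $P^*(1)$ and $Q^*(1)$, so both lie in $\mathcal P$. Let $a_i=P^*(|t_i|)=|P(u_i)|$.

If $z_i\ne0$, then $z_iP(u_i)=(1-2e_i)a_i$. By Lemma 1(1), the term of example $i$ in (2) equals $(e_i-\lambda)a_i$. If $z_i=0$, then by Lemma 1(2) its term is

$$-\lambda KQ(u_i)\le-\lambda a_i+\lambda P^*(\gamma)\le(e_i-\lambda)a_i+P^*(\gamma).$$

Therefore, whichever labels were erased,

$$F(P,Q)\le\frac1{|I|}\sum_{i\in I}(e_i-\eta)a_i-\frac{\epsilon}{2|I|}\sum_{i\in I}a_i+P^*(\gamma).\tag6$$

To bound the first sum, write

$$\sum_{i\in I}(e_i-\eta)a_i=\int_0^1\ \sum_{i\in I:\,|t_i|>t}(e_i-\eta)\ dP^*(t).$$

The set $\{x\in V\setminus\{0\}:|w\cdot u(x)|>t\}$ is a region: use the polynomials $0$ and $(w\cdot u)^2$, and the level $t^2/2$. Removing the regions of the earlier rules leaves a set in $\mathcal B$. Its training examples are exactly those in the inner sum. Since $P^*$ increases from $0$ to $1$, inequalities (3) and (4) bound the integral by $\Delta|I|$.

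For the second sum, $P^*$ is convex and increasing on $[0,1]$. Jensen's inequality and (5) show that the average of the $a_i$ is at least $P^*(\sigma)$. Substituting into (6) and using Lemma 1(3),

$$F(P,Q)\le\Delta-\frac{3\epsilon}8P^*(\sigma)\le\Delta-3\Delta=-2\Delta.\qquad\blacksquare$$

**Lemma 4.** *The rule chosen in this round has negative total cost on the examples it removes from $J$, and it removes at least $\rho m/K$ of them.*

*Proof.* By Lemma 3, the computed polynomials satisfy $F(P,Q)\le-\Delta$. Note that $W_++W_-=\max\{|P|,Q\}$. For a revealed example,

$$\sum_yc_i(y)W_y(u_i)=W_{-z_i}(u_i)-\lambda\max\{|P(u_i)|,Q(u_i)\},$$

which equals its term in (2). For an erased example the same sum is $-\lambda K\max\{|P(u_i)|,Q(u_i)\}$, which is at most its term in (2). Hence

$$\sum_y\int_0^1\ \sum_{i\in I:\,W_y(u_i)>\ell}c_i(y)\ d\ell=\sum_{i\in I}\sum_yc_i(y)W_y(u_i)\le-\Delta|I|.$$

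Some pair $(y,\ell)$, and so the chosen pair, has total cost at most $-\Delta|I|/2$. Each cost is at least $-\lambda K\ge-K/2$. The rule therefore covers at least $\Delta|I|/K\ge\rho m/K$ examples of $J$. ∎

### A.4 Completing the proof

Let $\hat\alpha$ be the fraction of training labels erased. We claim that

$$\hat U(h)\le\eta+K\hat\alpha+3\epsilon/4.\tag7$$

If $\lambda\ge1/2$, the chosen constant contradicts at most half of the revealed labels. So $\hat U(h)\le\lambda+\hat\alpha$, which gives (7).

Otherwise, by Lemma 4 and induction, the loop ends after at most $K/\rho\le T$ rounds. The costs of all removed examples have nonpositive sum. So among these examples, the number of revealed labels contradicted by $h$ is at most $\lambda(1-\hat\alpha)m+\lambda K\hat\alpha m$. At most $\epsilon m/4$ examples are never removed. Adding the erased examples gives

$$\hat U(h)\le\lambda+\lambda(K-1)\hat\alpha+\epsilon/4+\hat\alpha,$$

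which implies (7).

Since $h\in\mathcal H$, Lemma 2 now gives all the stated bounds. Each round takes time polynomial in $m$, and $O(\log(T/\delta))$ attempts at Fact 1 per round suffice with probability $1-\delta/2$. ∎

**Proof of Corollary 1.** For part 1, take $n=\lceil4/c\rceil$. Then $K\le(4d^2/\epsilon)^{1/n}\le(d/\epsilon)^c$.

For part 2, some $n=O(\ln d+\sqrt{\ln(1/\epsilon)})$ gives $e^s\le1+c$. The time bound follows from $\ln d\,\sqrt{\ln(1/\epsilon)}\le\ln^2d+\ln(1/\epsilon)$.

For part 3, let $L=\ln(4/\epsilon)$ and $n=\lceil2L\ln(4d^2)\rceil$. Then $s\le1/L$, so $K\le1+\epsilon$. Now replace $\epsilon$ by $\epsilon/2$. ∎

## B Proof of Theorem 2

Let $\mathcal E$ be any distribution on labeled examples, and let $h^*$ be a linear classifier with error $\mathrm{opt}$ on it. Put $\beta=1-2\eta$. Form $\mathcal E'$ by flipping each label of $\mathcal E$ with probability $\eta$. Under $\mathcal E'$, let $\nu(x)$ be the probability that the label of $x$ differs from $h^*(x)$. Then $\nu(x)\ge\eta$, and its mean is $\bar\nu=\eta+\beta\,\mathrm{opt}$.

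Let $\mathcal D$ have target $h^*$, uniform noise $\eta$, and a marginal with density $\nu(x)/\bar\nu$ relative to the marginal of $\mathcal E$. The labeler reveals every label that differs from $h^*(x)$. It reveals each other label with probability

$$\frac{\eta(1-\nu(x))}{(1-\eta)\nu(x)}\le1.$$

The two kinds of revealed label then have densities $\eta\nu(x)/\bar\nu$ and $\eta(1-\nu(x))/\bar\nu$. So the labeled examples are distributed exactly as $\mathcal E'$, and

$$1-\alpha=\frac\eta{\bar\nu}\ge\eta,\qquad\frac{\alpha}{(1-\alpha)\beta}=\frac{\mathrm{opt}}\eta.\tag8$$

For any classifier $h$, let $\Gamma=\operatorname{err}_{\mathcal E}(h)-\mathrm{opt}$. Its error on $\mathcal E'$ is $\bar\nu+\beta\Gamma$, so

$$U(h)=\alpha+\eta+(1-\alpha)\beta\Gamma.$$

The density $\nu(x)/\bar\nu$ is at least $1-\alpha$, so also

$$\operatorname{err}_{\mathcal D}(h)=\eta+\beta\Pr_{\mathcal D}[h\ne h^*]\ge\eta+(1-\alpha)\beta\Pr_{\mathcal E}[h\ne h^*]\ge\eta+(1-\alpha)\beta\Gamma.$$

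By (8), guarantee (a) implies $\Gamma\le(K-1)\mathrm{opt}/\eta+\epsilon/(\eta\beta)$. Guarantee (b) implies $\Gamma\le K\,\mathrm{opt}/\eta+\epsilon/(\eta\beta)$.

It remains to simulate the input of the blind learner. Each of its $m\le T$ inputs is a blank with probability $\alpha$, and is drawn from $\mathcal E'$ otherwise. Since $\alpha$ is unknown, we try every multiple of $1/(6m)$ in $[0,1]$. For the nearest multiple, the simulated input is within total variation distance $1/6$ of the correct one, so the learner succeeds with probability at least $1/2$.

Run each guess three times, and return the classifier with the least error on $O(\epsilon^{-2}\log(2m))$ fresh examples from $\mathcal E$. With probability at least $2/3$, some run succeeds and this selection adds at most $\epsilon$ to its error. As usual, $T$ also bounds the time needed to evaluate the learner's output, and all runs are cut off at that bound. ∎

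## C Proof of Theorem 3

In this section, expectations of functions of $t$ refer to $t\sim\mathcal N(0,1)$. A bounded function $g$ is *flat* if $E[gf]=E[g]E[f]$ for every polynomial $f$ of degree less than $r$. Linear combinations of flat functions are flat. Let

$$b=\frac1{4\sqrt r},\qquad H=[-b,b],\qquad\kappa=\Pr[t\in H].$$

The Gaussian density is at least $1/3$ on $H$, so $\kappa\ge1/(6\sqrt r)$.

**Lemma 5.** *There are flat functions $g_{\rm out}$ and $g_{\rm in}$ of mean one with the following properties. The function $g_{\rm out}$ vanishes on $H$ and takes values in $[0,2]$. The function $g_{\rm in}$ vanishes outside $H$ and satisfies $|g_{\rm in}|\le(8r)^{r+2}$.*

*Proof.* Let $f$ have degree less than $r$. Then $\tilde f(t)=f(t)e^{-t^2/2}$ is a combination of the orthonormal Hermite functions $\psi_0,\dots,\psi_{r-1}$. Mehler's formula gives $\sum_j\zeta^j\psi_j(t)^2\le(\pi(1-\zeta^2))^{-1/2}$ for $0<\zeta<1$. Taking $\zeta^2=1-1/r$, we get

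$$\sum_{j<r}\psi_j(t)^2\le\sqrt{er/\pi}\le\sqrt r.$$

By Cauchy–Schwarz, with norms taken under Lebesgue measure,

$$\|\tilde f\|_\infty^2\le\sqrt r\,\|\tilde f\|_2^2\le\sqrt r\,\|\tilde f\|_\infty\|\tilde f\|_1.$$

Thus $\int_H|\tilde f|\le2b\sqrt r\,\|\tilde f\|_1=\frac12\|\tilde f\|_1$, and so $|E[f\mathbf 1_H]|\le E[|f|\mathbf 1_{H^c}]$. By the Hahn–Banach theorem in $L_1(H^c)$, there is a function $\chi$ with $|\chi|\le1$ such that $E[f\chi\mathbf 1_{H^c}]=E[f\mathbf 1_H]$ for all such $f$. Take $g_{\rm out}=(1+\chi)\mathbf 1_{H^c}$.

For $g_{\rm in}$, expand $f(t)=\sum_{j<r}f_jL_j(t/b)$ in Legendre polynomials. Since $|L_j|\le1$ on $[-1,1]$,

$$|f_j|\le\frac{2j+1}{2b}\int_H|f|\le\frac{3(2j+1)}{2b}E[|f|\mathbf 1_H].$$

The bounds $|L_j(a)|\le(2\max\{1,|a|\})^j$ and $E|t|^j\le r^{j/2}$ give $E|L_j(t/b)|\le2(8r)^j$. Summing over $j<r$,

$$|E[f]|\le12r^{5/2}(8r)^{r-1}E[|f|\mathbf 1_H]\le(8r)^{r+2}E[|f|\mathbf 1_H].$$

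The Hahn–Banach theorem in $L_1(H)$ now gives $g_{\rm in}$. ∎

The next lemma is the standard estimate behind the hidden-direction method [17].

**Lemma 6.** *Let $\mu$ be flat with values in $[0,2]$, and let $\phi:\mathbb R^N\to[-1,1]$. If $v$ is a uniformly random unit vector and $\xi\sim\mathcal N(0,I_N)$, then*

$$E_v\Big[\big(E_\xi[\phi(\xi)(\mu(v\cdot\xi)-E\mu)]\big)^2\Big]\le(r/N)^{r/2}.$$

*Proof.* Let $S$ be the operator that sends $\phi$ to the inner expectation, regarded as a function of $v$. The kernel of $SS^*$ is $\sum_{j\ge r}\hat\mu_j^2(v\cdot v')^j$, where $\hat\mu_j$ are the Hermite coefficients of $\mu$. Since $\operatorname{Var}(\mu)\le1$, this kernel is at most $|v\cdot v'|^r$ in absolute value. Bounding the operator norm by the Hilbert–Schmidt norm,

$$\|S\|^2\le\big(E(v\cdot v')^{2r}\big)^{1/2}\le\big((2r-1)!!/N^r\big)^{1/2}\le(r/N)^{r/2}.\qquad\blacksquare$$

**The instances.** For a unit vector $v$, the examples are $x=(1,\xi\xi^{T})\in\mathbb R^d$. The target is

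$$h^*(x)=\operatorname{sign}\big((v\cdot\xi)^2-b^2\big),$$

which is a linear classifier in $x$. Relative to the standard Gaussian, $\xi$ will have density $D(v\cdot\xi)$, and the pair $(\xi,z)$ will have density $\mu_z(v\cdot\xi)$.

Put $\omega=(\alpha+3\epsilon)/(1-\eta)\in[\alpha,1]$ and $g=(1-\omega)g_{\rm out}+\omega$. In the two cases of the theorem, define

$$\begin{aligned}\text{(a)}\quad&D=g,&\mu_-&=\eta g+3\epsilon g_{\rm in};\\ \text{(b)}\quad&D=g+\frac{3\epsilon}\eta\Big(1-\frac{\mathbf 1_H}\kappa\Big),\qquad&\mu_-&=\eta g+3\epsilon.\end{aligned}$$

In both cases let $\mu_+=(1-\eta)(1-\omega)g_{\rm out}$ and $\mu_0=D-\mu_+-\mu_-$. Note that $E[D]=1$.

We check that these densities arise from uniform noise followed by erasure. Outside $H$ the target is $+1$, and we have $\mu_-=\eta D$ and $0\le\mu_+\le(1-\eta)D$. Inside $H$ the target is $-1$, and we have $\mu_+=0$ and $0\le\mu_-\le2\eta D\le(1-\eta)D$, for the following reasons.

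- In case (a), $D=\omega$ on $H$, and $3\epsilon|g_{\rm in}|\le\alpha\eta\le\omega\eta$.
- In case (b), $3\epsilon/(\eta\kappa)\le\alpha/2\le\omega/2$. So on $H$ we have $D\ge\omega/2+3\epsilon/\eta$, while $\mu_-=\eta(\omega+3\epsilon/\eta)$.

Thus $D\ge0$, and a memoryless labeler can reveal the label $y$ with probability $\mu_y/(D\Pr[y\mid x])\le1$. The three outcomes have probabilities

$$E\mu_0=\alpha,\qquad E\mu_-=\eta+3\epsilon,\qquad E\mu_+=1-\eta-\alpha-3\epsilon\ge\eta+3\epsilon.\tag9$$

The functions $\mu_+$ and $\mu_-$ are flat, with values in $[0,2]$. In case (a), so is $\mu_0$.

**The oracle.** In the *reference distribution*, $\xi$ is standard Gaussian, and $z$ is independent of $\xi$ with the probabilities (9). For a fixed query, the difference between its true and reference expectations is a sum of three terms, one for each value of $z$.

In case (a), Lemma 6 applies to all three terms. In case (b), it applies to the terms for $z=\pm1$, and the term for $z=0$ vanishes because the query is blind. By the triangle inequality in $L_2$ and Markov's inequality, the difference exceeds $\tau$ in absolute value for at most a fraction $9(r/N)^{r/2}/\tau^2$ of the vectors $v$.

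Let the oracle return the reference expectation whenever this is within tolerance, and the true expectation otherwise. Fix the learner's random choices and run it on reference answers. This determines $M$ queries and an output $h$, none of which depends on $v$. Add the query $\mathbf 1\{z=-h(x)\}$. It is blind, and by (9) its reference expectation is at least $\eta+3\epsilon$.

If all $M+1$ differences are at most $\tau$ in absolute value, then the learner does output $h$, and

$$U(h)\ge\alpha+\eta+3\epsilon-\tau>\eta+\alpha+\epsilon.$$

Its success probability, averaged over $v$, is therefore at most $9(M+1)(r/N)^{r/2}/\tau^2$. This must be at least $1/2$, which proves the theorem. ∎
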